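\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathrm{p}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Imag}{Im}

\title{Directional pursuit of a variable-speed evader from bearings:\\ One-bit feedback and the need for a turning bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Krsti\'c recently showed that a unicycle which measures the full relative state, and knows a bound on its opponent's turning rate, can catch a slower unicycle in finite time and from directly behind. We determine when this is possible from bearings alone, for a planar evader whose speed varies in a known interval of positive values below the pursuer's speed.

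If a turning bound is known, one noise-free bit suffices: whether the evader is to the left or to the right. A constant-speed pursuer, steered by a finite automaton that can double its own sampling rate, achieves exact finite-time capture with aligned headings. It needs a steering limit that is a sufficiently large multiple of the turning bound, and an initial range of at least ten of its own turning radii. The initial angles are arbitrary. The number of bits read grows only logarithmically in the accuracy reached, and this order is optimal.

If no turning bound is known, the exact bearing history does not suffice. No deterministic pursuer with bounded speed that stays faster than the evader can guarantee even approximate alignment at first contact. This holds with no steering limit, a known initial configuration, and an arbitrarily short interval of evader speeds.
\end{abstract}

\section{Introduction}

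Directional pursuit, introduced in \cite{K26}, asks a forward-moving nonholonomic vehicle to reach a maneuvering evader in finite time, from behind and with the same heading. It was solved for favorable initial headings in \cite{K26} and for all initial headings in \cite{WK26}, where a bound on the evader's turning rate is assumed known. Both feedbacks divide by the range, and both use the evader's heading and speed. A bearing sensor supplies none of these quantities. This paper shows that none of them has to be measured, and that the bearing itself can be reduced to its sign. It also shows that, for a pursuer limited to bearings and an evader that can vary its speed, the turning bound of \cite{WK26} becomes a necessary condition.

\paragraph{Related work.}
Point capture between two turn-limited cars, with full information and no terminal heading requirement, was characterized by Cockayne \cite{C67}. Less is guaranteed under restricted sensing. Proportional bearing-only steering gives capture or bounded tracking \cite{DTB22}. The recent saturated law of Patra, Jha and Hota \cite{PJH26} allows an evader that turns instantaneously, but it measures the range, ends at a capture radius larger than the pursuer's turning radius, and does not prescribe the direction of arrival. Krsti\'c and Pettersen \cite{KP26} obtain asymptotic docking from astern with a leader of varying speed, using the full relative state and the leader's measured motion. Yu, LaValle and Liberzon \cite{YLL12} steer Dubins vehicles with a coarse sensor and a three-valued input, as we do, but their vehicles cooperate and meet within a positive radius. Stochastic estimation and guidance from bearings is studied, for example, in \cite{MO26}. We know of no earlier guarantee of exact directional capture of an adversarial evader from bearings.

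\paragraph{The work that we advance.}
Wang and Krsti\'c \cite{WK26} treat an evader of known constant speed. Their pursuer modulates its speed and steers with a gain of order $1/\rho$, where $\rho$ is the range. The analysis is carried out in the dilated time $\int \mathrm{d}t/\rho$. The steering is bounded along each solution, and prescribed actuator limits are left for future work. The difficulty in passing to bearings is that the pursuer must still act on the time scale $\rho$, which shrinks to zero and which it can no longer observe.

\paragraph{Contributions.}
The evader's speed is unmeasured and varies in a known interval of positive values below the pursuer's speed.
\begin{itemize}
\item Theorem~\ref{thm:1} gives a one-bit feedback for a constant-speed pursuer with steering in $\{-W,0,W\}$. If $W$ is a large enough multiple of the evader's turning bound, directional capture occurs from every configuration at least ten turning radii away. Any speed advantage is enough. The leading term of the capture time can be made arbitrarily close to the worst-case optimum, and the number of readings has the optimal logarithmic order.
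\item Theorem~\ref{thm:2} shows that without a turning bound, every deterministic bearing-only strategy of a faster pursuer with bounded speed fails. Some evader with a bounded turning rate either escapes or is first touched with a fixed misalignment.
\end{itemize}
Together they give a necessary and sufficient condition (Corollary~\ref{cor}). Under it, the sign of the bearing is as good as the bearing for the purpose of solvability.

\paragraph{Relation to earlier ideas.}
The use of a range overshoot and the dilated time come from \cite{WK26}, which builds on the time reparametrization of \cite{K26}. It is classical that an observer's maneuvers can reveal range, and that targets on a common line of sight are indistinguishable \cite{NA81,FG88}. The second fact also underlies motion camouflage \cite{SD95}. Distance has been inferred from self-induced oscillations in optical-flow landing \cite{dC16}. Our halving of the sampling period is related to the zooming quantizers of \cite{BL00}. The proofs below use none of these results.

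\section{Problem statement}\label{sec:problem}

We identify the plane with $\mathbb C$. The pursuer and the evader obey
\begin{equation}
\dot z_k=v_k e^{\ii\theta_k},\qquad \dot\theta_k=\omega_k,\qquad k\in\{\p,\e\}.
\end{equation}
Write $z_\e-z_\p=\rho e^{\ii\sigma}$, $\delta:=\sigma-\theta_\e$ and $\gamma:=\sigma-\theta_\p$. These are the coordinates of \cite{WK26}, and $\gamma$ is the bearing seen by the pursuer. For $\rho>0$,
\begin{equation}\label{eq:polar}
\dot\rho=v_\e\cos\delta-v_\p\cos\gamma,\quad
\dot\delta=\Omega-\omega_\e,\quad
\dot\gamma=\Omega-\omega_\p,\quad
\Omega:=\dot\sigma=\frac{v_\p\sin\gamma-v_\e\sin\delta}{\rho}.
\end{equation}
Unlike \cite{WK26}, we read angles modulo $2\pi$, so $|\delta|$ and $|\gamma|$ denote distances to $2\pi\mathbb Z$. We write $\rho_0:=\rho(0)$.

An \emph{evader} is a motion with measurable inputs satisfying
\begin{equation}\label{eq:evader}
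0<v_m\le v_\e(t)\le v_M,\qquad \omega_\e\in L^\infty([0,\infty)).
\end{equation}
A guarantee against all such motions also covers evaders that react to the pursuer. Let $T\in(0,\infty]$ be the first time at which $\rho=0$. As in \cite{K26,WK26}, \emph{directional capture} means that $T<\infty$ and $|\delta(t)|,|\gamma(t)|\to0$ as $t\to T^-$.

Fix the initial configuration. A \emph{bearing-only strategy} assigns to each evader a pursuer motion on $[0,T)$, with $v_\p$ and $\theta_\p$ locally Lipschitz on $[0,T)$, and has the following property.
\begin{itemize}
\item[(I)] Let $z_\p$ be the response to $z_\e$, with line of sight $\sigma$, and let $t_*\le T$. If another evader satisfies $\tilde z_\e=z_\p+re^{\ii\sigma}$ with $r>0$ on $[0,t_*)$, then the response to $\tilde z_\e$ equals $z_\p$ on $[0,t_*)$.
\end{itemize}
Property (I) holds for every deterministic causal controller with unique closed-loop solutions that uses time, its own state and the history of $\gamma$, including any derivatives. A \emph{one-bit strategy} uses only samples of
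\begin{equation}
b:=\begin{cases}+1,&\rho\sin\gamma\ge0\quad\text{(evader to the left)},\\ -1,&\rho\sin\gamma<0\quad\text{(evader to the right)}.\end{cases}
\end{equation}

\paragraph{Problem statement.}
\begin{enumerate}
\item[(P1)] \emph{Pursuit with a known turning bound.} Given $\omega_M$, find a one-bit strategy with constant speed and limited steering that achieves directional capture of every evader with $|\omega_\e|\le\omega_M$.
\item[(P2)] \emph{Evasion when no bound is known.} Given a bearing-only strategy, find an evader \eqref{eq:evader} for which directional capture fails.
\end{enumerate}

\section{Directional pursuit with a one-bit sensor}\label{sec:pursuit}

The pursuer has constant speed $v_\p$, steering limit $W$, and turning radius $\ell:=v_\p/W$. The controller has parameters $h_0,\varepsilon\in(0,1)$ and positive integers $n,n_0,N$. It reads $b$ with sampling period $h/(nW)$, where initially $h=h_0$, and holds $\omega_\p$ between samples. It begins with an \emph{opening maneuver}.
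\begin{enumerate}
\item[(O1)] \emph{Turn away.} Apply $\omega_\p=-Wb(0)$ until the first sample with $b\neq b(0)$.
\item[(O2)] \emph{Retreat.} Apply $\omega_\p=0$ for $n_0$ periods.
\item[(O3)] \emph{Turn back.} Apply $\omega_\p=W$ until two consecutive samples read $+1$ and then $-1$.
\end{enumerate}
A \emph{pulse} of side $s\in\{-1,1\}$ applies $\omega_\p=-sW$ for $n$ periods, and then $\omega_\p=sW$ until the first sample with $b=-s$. Thus the pursuer swings its heading away by the angle $h$ and swings it back until it crosses the evader. The \emph{count} of the pulse is the number of periods in the second leg. After the opening, the controller repeats the following \emph{cycle}.
\begin{enumerate}
\item[(C1)] Make a pulse of side $+1$ and then one of side $-1$. Call their counts $j_+$ and $j_-$.
\item[(C2)] Make $N$ pulses of side $s$, where $s=+1$ if $j_+\ge j_-$ and $s=-1$ otherwise.
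\item[(C3)] If $j_+\ge(1+\varepsilon)n$, replace $h$ by $h/2$.
\end{enumerate}
Under the hypotheses below no count exceeds $2n$. The controller is therefore a finite automaton, and (C3) is an instruction to double its clock rate.

\begin{theorem}\label{thm:1}
Let $0<v_m\le v_M<v_\p$ and $\kappa\in(0,1)$. There are controller parameters and constants $K,C$, depending only on $v_m/v_\p$, $v_M/v_\p$ and $\kappa$, with the following property. Let $\omega_M>0$ and
\begin{equation}
W\ge K\omega_M .
\end{equation}
Then, for every evader \eqref{eq:evader} with $|\omega_\e|\le\omega_M$, every $\rho_0\ge10\ell$ and all initial angles, the controller achieves directional capture, with
\begin{equation}\label{eq:time}
T\le\frac{\rho_0}{(1-\kappa)(v_\p-v_M)}+\frac CW,\qquad \sup_{t<T}\rho(t)\le\rho_0+C\ell .
\end{equation}
At every time $t<T$ after the opening maneuver,
\begin{equation}\label{eq:cone}
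\max\{|\delta(t)|,|\gamma(t)|\}\le\rho(t)/\ell,
\end{equation}
and the number of readings made so far is at most
\begin{equation}\label{eq:bits}
C\left(1+\frac{\rho_0}{\ell}+\max\Big\{0,\ln\frac{\ell}{\rho(t)}\Big\}\right).
\end{equation}
For $\rho_0<10\ell$ the same conclusions hold if contacts during the opening maneuver are disregarded.
\end{theorem}

We first explain the mechanism and the extent to which the statement can be improved.

\begin{remark}[What the counts measure]
In units where $v_\p=W=1$, Lemma~\ref{lem:pulse} shows that the count of a pulse of side $s$ satisfies
\[
\frac jn-1\approx\frac h\rho-2s\,\frac{\nu\sin\delta}{\rho},
\]
where $\nu$ is close to the evader's mean speed during the pulse. The first term is the parallax caused by the pursuer's own sidestep. Comparing the two counts removes it and gives the sign of $\sin\delta$, however the evader varies its speed. Step (C2) then sidesteps toward the evader's tail. Once $\delta$ is small, a single count measures $h/\rho$, and (C3) keeps this ratio between two constants. The sampling period is then comparable to $\rho$. The automaton thus runs in the dilated time of \cite{WK26} without measuring the range.
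\end{remark}

\begin{remark}[A lower bound on the initial range is needed]
Take any one-bit strategy with constant speed and limited steering, and consider the path it produces when all readings are $+1$. Let a straight-moving evader cross this path from the left, at a right angle, and meet the pursuer at a small time $t_*$. For $t_*$ small enough, $\rho\sin\gamma$ is strictly decreasing on $[0,t_*]$ and vanishes at $t_*$. All earlier readings are then indeed $+1$, and the first contact is not directional.
\end{remark}

\begin{remark}[Optimality of time and of the number of readings]\label{rem:bits}
An evader running directly away at speed $v_M$ cannot be caught before $\rho_0/(v_\p-v_M)$. The leading term of \eqref{eq:time} is therefore optimal up to the factor $1-\kappa$.

The logarithm in \eqref{eq:bits} cannot be avoided by any deterministic law with any binary sensor. Take $v_\p=W=1$ and $z_\p(0)=0$. Let the evader start at $10+\ii a$, with $a\in[0,1]$ unknown, and keep the heading $0$. Suppose that for every $a$, using at most $k$ readings and by a fixed time $\bar T$, the pursuer reaches a state with $\rho,|\delta|,|\gamma|\le\varrho$. In such a state $|\theta_\p|\le2\varrho$ and $|\Imag z_\p-a|\le\varrho^2$. The pursuer has at most $2^k$ possible paths. Split $[0,\bar T]$ into $\lceil\bar T/\varrho\rceil$ intervals of length at most $\varrho$. On an interval containing such a state, $|\theta_\p|\le3\varrho$, so $\Imag z_\p$ varies by at most $3\varrho^2$. Each path and interval thus serves a set of values $a$ of diameter at most $5\varrho^2$. Hence $5\varrho^2\,2^k\lceil\bar T/\varrho\rceil\ge1$, which gives $k\ge\log_2(1/\varrho)-O(1)$ as $\varrho\to0$.
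\end{remark}

\begin{remark}[Gain selection]
The constant $K$ is given in \eqref{eq:K}. For fixed $v_m/v_\p$ and $\kappa$, it grows at most polynomially in $v_\p/(v_\p-v_M)$. It is very conservative. The theorem establishes solvability, and we do not claim a practical tuning or the least possible ratio $W/\omega_M$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:1}]\leavevmode

\medskip\noindent\textit{1. Normalization and parameters.}
Measure length in units of $\ell$ and time in units of $1/W$, so that $v_\p=W=1$. The evader then satisfies $m\le v_\e\le M<1$ and $|\omega_\e|\le w$, where $m$, $M$ and $w$ are the original ratios $v_m/v_\p$, $v_M/v_\p$ and $\omega_M/W$. Here and in the appendices, the constants in $O(\cdot)$ are absolute.

Let $N$ and $c_2$ be as in Lemma~\ref{lem:cycle}; in particular $N\ge32/m$. Let $c_3\le\min\{c_2/3,\,10^{-4}\}$ be a sufficiently small positive absolute constant. Define
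\begin{equation}\label{eq:par}
h_0:=\sqrt{\frac{\kappa(1-M)}{2}},\qquad \varepsilon:=\frac{c_3}{N^2},\qquad R_0:=\frac1{N\varepsilon^2},\qquad
\Phi(d):=\int_0^d\frac{\mathrm{d}\phi}{h_0+m\sin\phi},
\end{equation}
\begin{equation}\label{eq:K}
R:=2R_0e^{64\Phi(\pi)},\quad x_*:=\frac{h_0}{R},\quad K:=x_*^{-2},\quad n:=\lceil K\rceil,\quad
n_0:=\Big\lceil\frac{n(R+20)}{(1-M)h_0}\Big\rceil .
\end{equation}
The polynomial growth of $K$ follows from $\Phi(\pi)\le(\pi/m)\ln(1+1/h_0)$. We have
\begin{equation}\label{eq:small}
\max\{w,1/n\}\le x_*^2,\qquad x_*\le N\varepsilon^2,\qquad 16N\varepsilon\le 1/512,\qquad R_0\ge8N .
\end{equation}
At the start of a cycle we write
\[
x:=h/\rho,\qquad y:=|\sin\delta|/\rho,\qquad d:=|\delta|\in[0,\pi].
\]
A superscript $+$ denotes the value at the start of the next cycle.

By Lemma~\ref{lem:open}, the opening ends at a time $t_{\rm o}$ bounded in terms of $m,M,\kappa$, with $\rho>R$ and $|\gamma|\le2h_0/n$. It involves no contact if $\rho_0\ge10$. Each pulse to which Lemma~\ref{lem:pulse} applies ends with $|\gamma|\le2h/n$. The hypothesis $|\gamma|\le4h/n$ of that lemma is therefore passed on to the next pulse, even if $h$ is halved. During such pulses,
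\begin{equation}\label{eq:closing}
-2\le\dot\rho\le-(1-\kappa)(1-M).
\end{equation}

\medskip\noindent\textit{2. Approach.}
A pulse starting at $\rho\ge R_0$ has $x+y\le2N\varepsilon^2$. Lemma~\ref{lem:pulse}(i) applies and gives $j/n-1=O(N\varepsilon^2)$, which is less than $\varepsilon$ for small $c_3$. Hence a cycle starting at $\rho\ge R_0$ does not halve $h$.

A pulse reduces the range by at most $6$, and $6(N+2)\le8N\le R/2$. So all pulses of a cycle starting at $\rho>R$ start at $\rho\ge R_0$. By \eqref{eq:closing}, some cycle starts with $\rho\in[R/2,R]$.

\medskip\noindent\textit{3. Alignment.}
Consider the cycles starting at $\rho\in[R_0,R]$. They have $h=h_0$, $x\ge x_*$ and $x+y\le2N\varepsilon^2\le c_2/N^2$. By \eqref{eq:small}, Lemma~\ref{lem:cycle} applies and gives
\begin{equation}\label{eq:map}
\boxed{\;(1-8Nx)\rho\le\rho^+\le\rho,\qquad
d^+\le\max\Big\{d-\frac{Nx}{2}(h+m\sin d),\ 2Nxh\Big\}.\;}
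\end{equation}
Call the start of a cycle \emph{aligned} if $d\le2Nxh$. When $h$ is not halved, $x^+\ge x$, so by \eqref{eq:map} an aligned start is followed by an aligned start.

We claim that the first start with $\rho<R_0$ is aligned. Otherwise no start in this phase is aligned, and each of its cycles satisfies
\[
d^+\le d-D,\qquad D:=\tfrac12Nx(h_0+m\sin d).
\]
For $\phi\in[d-D,d]$ we have $h_0+m\sin\phi\le2(h_0+m\sin d)$. Also $\ln(\rho/\rho^+)\le16Nx$. Therefore
\[
\Phi(d)-\Phi(d^+)\ge\frac{Nx}{4}\ge\frac1{64}\ln\frac{\rho}{\rho^+}.
\]
Summing over the phase gives $\Phi(\pi)>\frac1{64}\ln\frac{R}{2R_0}=\Phi(\pi)$, a contradiction.

\medskip\noindent\textit{4. The self-generated clock.}
Put $B:=16N\varepsilon^2$. We show by induction that every cycle starting at $\rho<R_0$ satisfies one of
\begin{equation}\label{eq:inv}
\text{(A)}\quad x_*\le x<\frac\varepsilon4,\ \ d\le2Nxh;
\qquad\qquad
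\text{(B)}\quad \frac\varepsilon4\le x\le2\varepsilon,\ \ d\le B\rho .
\end{equation}
The first such cycle has $\rho\ge R_0/2$, so $x_*\le x\le2N\varepsilon^2<\varepsilon/4$. By Part~3 it satisfies (A).

Note that an aligned start with $x\le2\varepsilon$ has
\begin{equation}\label{eq:AB}
d\le2Nxh=2Nx^2\rho\le B\rho/2 .
\end{equation}
In both cases of \eqref{eq:inv}, therefore, $y\le B$ and $x+y\le3\varepsilon\le c_2/N^2$. Lemma~\ref{lem:cycle} applies, so \eqref{eq:map} holds and $\rho^+\ge(1-1/512)\rho$. By \eqref{eq:count}, with $g\in[11/12,1]$ and $c_3$ small,
\[
\Big|\frac{j_+}{n}-1-gx\Big|\le4B+O(\varepsilon^2)\le\frac{\varepsilon}{10}.
\]
If $h$ is halved, then $x\ge0.9\varepsilon$, and $x^+=x\rho/(2\rho^+)$ lies in $[\varepsilon/4,2\varepsilon]$. If $h$ is not halved, then $x\le1.2\varepsilon$, and $x^+=x\rho/\rho^+$ lies in $[x,2\varepsilon]$.

In case (A), $h$ is not halved, so the next start is aligned. It satisfies (A), or else (B) by \eqref{eq:AB}. In case (B), $x^+\in[\varepsilon/4,2\varepsilon]$. Moreover $Nxh/2\ge N\varepsilon^2\rho/32=B\rho/512$ and $2Nxh\le B\rho/2$. Thus \eqref{eq:map} gives
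\[
d^+\le(1-1/512)B\rho\le B\rho^+ .
\]
This completes the induction.

\medskip\noindent\textit{5. Capture and estimates.}
Every cycle is completed at positive range. A cycle of Part~4 lasts at least $h\ge x_*\rho$, so by \eqref{eq:closing}
\begin{equation}\label{eq:geom}
\rho^+\le\big(1-(1-\kappa)(1-M)x_*\big)\rho .
\end{equation}
The range therefore tends to zero. By \eqref{eq:closing}, the cycles accumulate at a time
\[
T\le t_{\rm o}+\frac{\rho_0+2t_{\rm o}}{(1-\kappa)(1-M)},
\]
and $\rho\le\rho_0+2t_{\rm o}$ throughout. This proves \eqref{eq:time}.

During a cycle of Part~4 that starts at range $\rho$, Lemma~\ref{lem:pulse}(i) gives
\[
|\gamma(t)|\le2h\le4\varepsilon\rho,\qquad |\delta(t)|\le B\rho+(N+2)h\le(B+4N\varepsilon)\rho .
\]
Both bounds are at most $\rho/2\le\rho(t)$. During earlier cycles $\rho(t)\ge R_0/2>\pi$. This proves \eqref{eq:cone}, and with it directional capture.

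Finally, the opening uses at most $nt_{\rm o}/h_0+1$ readings and each cycle at most $4Nn$. Each cycle of Parts~2 and~3 reduces the range by at least $(1-\kappa)(1-M)h_0$, and the remaining cycles obey \eqref{eq:geom}. This proves \eqref{eq:bits}.
\end{proof}

\section{Evasion against a bearing-only pursuer}\label{sec:evasion}

We now remove the known turning bound and strengthen the pursuer in the other respects. It measures the exact bearing, knows the initial configuration, may vary its speed, and has no steering limit.

\begin{theorem}\label{thm:2}
Let $0<v<v_1\le v_2$, and let $\alpha\in(0,\pi/2)$ be small enough that
\begin{equation}\label{eq:alpha}
v_2\sin\alpha\le\min\Big\{\frac v2,\ \frac{v_1\cos\alpha-v}{4}\Big\}.
\end{equation}
Fix any initial configuration with $\rho_0>0$ and any $\mu\in(0,v/2]$, and let $[v_m,v_M]=[v-\mu,v+\mu]$. For every bearing-only strategy with $v_1\le v_\p(t)\le v_2$, there is an evader \eqref{eq:evader} with Lipschitz velocity such that either $T=\infty$ or
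\begin{equation}\label{eq:fail}
\limsup_{t\to T^-}\max\{|\delta(t)|,|\gamma(t)|\}\ge\alpha .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $0<v_m<v_M<v_\p$, $\rho_{\min}>0$ and $\omega_M\in(0,\infty]$. Consider a pursuer of constant speed $v_\p$ and the class of all evaders \eqref{eq:evader} with $\|\omega_\e\|_\infty\le\omega_M$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\omega_M<\infty$.
\item[(b)] A single one-bit strategy with limited steering achieves directional capture of the whole class from every configuration with $\rho_0\ge\rho_{\min}$.
\item[(c)] Some bearing-only strategy achieves directional capture of the whole class from at least one configuration with $\rho_0>0$.
\end{enumerate}
\end{corollary}

Indeed, (a) implies (b) by Theorem~\ref{thm:1} with $W=\max\{K\omega_M,10v_\p/\rho_{\min}\}$, and (b) implies (c) trivially. Theorem~\ref{thm:2}, with $v=(v_m+v_M)/2$ and $\mu$ small, shows that (c) implies (a).

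\begin{remark}[The pursuer's dilemma]
Shortly before a capture, the bearing history is also explained by evaders that slowed down slightly and are about to be touched. These force the pursuer to keep pointing along the line of sight. If the evader now turns sharply, the history is also explained by an evader that has turned around and is coming back. A pursuer that keeps pointing along the line of sight meets that evader from the front.
\end{remark}

\begin{remark}[Scope]
The angle $\alpha$ does not depend on the speed tolerance $\mu$. The proof does use $\mu>0$, and it uses that the pursuer cannot slow down to $v$. We make no claim for an evader of exactly known constant speed, for a pursuer that can stop, or for randomized strategies.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Suppose that every evader with Lipschitz velocity has $T<\infty$ and violates \eqref{eq:fail}. Put $\beta:=v_1\cos\alpha-v>0$ and
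\[
F(\lambda):=\sqrt{\max\{v^2-\lambda^2,\ \mu^2\}} .
\]
The function $F$ is globally Lipschitz, $\mu\le F\le v$, and $F(v\sin\delta)\ge v|\cos\delta|$. Moreover,
\begin{equation}\label{eq:speed}
v\le\sqrt{F(\lambda)^2+\lambda^2}\le v+\mu\qquad\text{for }|\lambda|\le v .
\end{equation}
For $|\lambda|\le v/2$ we have $F(\lambda)^2+\lambda^2=v^2$ and $|F'(\lambda)|\le1$.

\medskip\noindent\textit{1. Evaders with the same bearings.}
Consider the play against an evader of constant speed $v$. For a function $r(t)$, the point $\tilde z_\e=z_\p+re^{\ii\sigma}$ has velocity $(u-\ii\lambda)e^{\ii\sigma}$, where
\begin{equation}\label{eq:phantom}
u=\dot r+v_\p\cos\gamma,\qquad
\lambda(t,r)=v_\p\sin\gamma-r\Omega=\Big(1-\frac r\rho\Big)v_\p\sin\gamma+\frac r\rho\,v\sin\delta .
\end{equation}
By \eqref{eq:alpha}, $|\lambda|\le v$ whenever $0\le r\le\rho$ and $|\gamma|\le\alpha$. If also $|\delta|\le\alpha$, then $|\lambda|\le v/2$.

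Suppose that $r=\rho$ on an initial interval and that $r$ first vanishes at some $t_*<T$. Suppose also that on $[0,t_*]$ the derivative $\dot r$ is Lipschitz and $\sqrt{u^2+\lambda^2}\in[v-\mu,v+\mu]$. Since $\Omega$ is Lipschitz on $[0,t_*]$, the curve $\tilde z_\e$, continued at constant velocity after $t_*$, is an evader \eqref{eq:evader} with Lipschitz velocity. By (I), its first contact occurs at $t_*$. Its bearing is $\gamma$, and the cosine of its angle $\delta$ has the sign of $u$. We thus have a contradiction if
\begin{equation}\label{eq:contra}
u(t_*)<0\qquad\text{or}\qquad|\gamma(t_*)|=\alpha .
\end{equation}

\medskip\noindent\textit{2. Slightly slower evaders.}
Let the evader move straight at speed $v$. It is caught at a time $T_0<\infty$, and $|\delta|,|\gamma|<\alpha$ on some interval $[t_0,T_0)$ with $t_0>0$. On this interval $\dot\rho\le-\beta$ and $\rho|\Omega|\le2v_2\sin\alpha\le\beta/2$. Hence
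\begin{equation}\label{eq:half}
|\Omega|\le-\frac{\dot\rho}{2\rho}.
\end{equation}
Fix $t_0'\in(t_0,T_0)$ and a Lipschitz function $\chi:\mathbb R\to[0,\mu]$ that is positive exactly on $(t_0,t_0')$. For $c\in[0,1]$, let $r_c$ solve
\begin{equation}\label{eq:near}
\dot r=F(\lambda(t,r))-c\chi(t)-v_\p\cos\gamma,\qquad r(t_0)=\rho(t_0).
\end{equation}
The right-hand side is bounded, and it is Lipschitz in $r\in\mathbb R$ on compact time intervals before contact. So $r_c$ exists on $[t_0,T_0)$, possibly with negative values, and depends continuously on $c$. It satisfies $\dot r_c\le-\beta$ wherever $|\gamma|\le\alpha$.

Here $r_0=\rho$, and $r_c\le\rho$ by comparison. While $r_1\ge0$, the gap $G:=\rho-r_1$ satisfies $\dot G\ge\chi-|\Omega|G$. By \eqref{eq:half},
\[
\frac{\mathrm d}{\mathrm dt}\frac{G}{\sqrt\rho}\ge\frac{\chi}{\sqrt\rho}.
\]
If $r_1$ stayed positive on $[t_0,T_0)$, then $G/\sqrt\rho$ would be bounded below by a positive constant after $t_0'$. This is impossible because $G/\sqrt\rho\le\sqrt\rho\to0$. As $r_1$ is strictly decreasing, we can fix $t_1\in(t_0',T_0)$ with $r_1(t_1)<0$.

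\medskip\noindent\textit{3. A sharp turn.}
Now let the evader move as before until $t_1$, and afterwards circle at speed $v$ with a constant turning rate $\Lambda$. By (I), the play is unchanged up to $t_1$. From here on all quantities refer to this second play. It ends at a time $T_1<\infty$, and $|\delta|<\alpha$ near $T_1$.

For a time $\rho(t_1)/(4v_2)$ after $t_1$, the range is at least $\rho(t_1)/2$ and $\sigma$ changes by at most $1$. Take $\Lambda=4v_2(2\pi+1)/\rho(t_1)$. Then $\delta(t_\pi)=\pi$ modulo $2\pi$ at some $t_\pi\in(t_1,T_1)$. There are two cases.

\medskip\noindent\textit{4. The pursuer keeps $|\gamma|<\alpha$ on $[t_1,T_1)$.}
Let $r=\rho$ up to $t_\pi$, and afterwards let
\[
\dot r=-F(\lambda(t,r))-v_\p\cos\gamma .
\]
The derivative is continuous at $t_\pi$, because $-F(0)=-v=v\cos\delta(t_\pi)$. Since $v\cos\delta\ge-F(v\sin\delta)$, comparison gives $r\le\rho$. Near $T_1$ we have $\cos\delta>0$, so $\dot\rho-\dot r\ge\mu$. Thus $\rho-r$ has a positive limit at $T_1$, and $r$ has a first zero $t_*<T_1$. On $[t_\pi,t_*]$ we have $|\lambda|\le v$, so the speed is admissible by \eqref{eq:speed}. Finally $u(t_*)\le-\mu$, which is \eqref{eq:contra}.

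\medskip\noindent\textit{5. There is a first time $t_*\in(t_1,T_1)$ with $|\gamma(t_*)|=\alpha$.}
Solve \eqref{eq:near} on $[t_0,t_*]$ along the second play. The solutions agree with those of Part~2 up to $t_1$ and are strictly decreasing, so $r_1(t_*)<0$. Since $v\cos\delta\le F(v\sin\delta)$, comparison gives $r_0(t_*)\ge\rho(t_*)>0$. Hence $r_c(t_*)=0$ for some $c\in(0,1)$, and $t_*$ is the first zero of $r_c$.

We know that $r_c\le\rho$ on $[t_0,t_1]$. If $r_c=\rho$ at some time in $[t_1,t_*]$, where $\chi=0$, the same comparison would give $r_c(t_*)\ge\rho(t_*)>0$. So $0\le r_c\le\rho$ on all of $[t_0,t_*]$.

Extend $r_c$ by $\rho$ before $t_0$. Its derivative is continuous at $t_0$, since $\chi(t_0)=0$ and $F(v\sin\delta)=v\cos\delta$ there. On $[t_0,t_1]$, the vector $(u,\lambda)=(F(\lambda)-c\chi,\lambda)$ is within $\mu$ of a vector of length $v$. On $[t_1,t_*]$, \eqref{eq:speed} applies. The speed is therefore admissible, and \eqref{eq:contra} holds again.
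\end{proof}

\section{Conclusion}

For a faster constant-speed pursuer limited to bearings, and an evader that can vary its speed, directional capture can be guaranteed exactly when a bound on the evader's turning rate is known. In that case the sign of the bearing is enough, provided the steering limit is large and the initial range is at least ten turning radii.

The results concern planar kinematic models with an exact sensor, and exact capture uses a sampling period that tends to zero. We report no simulations. The least steering ratio that suffices for a one-bit pursuer remains open, as does the converse for an evader of exactly known constant speed.

\appendix

\section{The opening maneuver}

In all appendices $v_\p=W=1$, $m\le v_\e\le M<1$, $|\omega_\e|\le w\le1/10$, $n\ge100$, and $h\le h_0<1$ with $h_0$ as in \eqref{eq:par}.

\begin{lemma}\label{lem:open}
With the parameters \eqref{eq:par}--\eqref{eq:K}, the opening maneuver ends within time $(R+27)/(1-M)+10$, with $\rho>R$ and $|\gamma|\le2h_0/n$. If $\rho_0\ge10$, then $\rho>0$ throughout.
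\end{lemma}

\begin{proof}
The sampling period $\Delta=h_0/n$ satisfies $\Delta\le1/100$ and $\Delta\le h_0^2\le(1-M)/2$. Let $\xi+\ii\eta:=(z_\e-z_\p)e^{-\ii\theta_\p}$, so that $\eta=\rho\sin\gamma$. These coordinates remain valid at $\rho=0$.

\emph{Step 1 (Turning away).} By reflection we may assume $\omega_\p=-1$, with $\eta\ge0$ at each sample of (O1) before the last and $\eta\le0$ at the last. The variable $Z:=\xi+\ii(\eta+1)$ satisfies
\begin{equation}\label{eq:Z}
\dot Z=\ii Z+v_\e e^{\ii(\theta_\e-\theta_\p)} .
\end{equation}
Thus $|Z|$ changes at rate at most $M$, and the rate of $\arg Z$ is within $M/|Z|$ of $1$. At each sample before the last, $\Imag Z\ge1$. Hence $|Z|\ge1-\Delta\ge(1+M)/2$ during (O1), and $\arg Z$ increases at a rate in $[(1-M)/2,\,2]$. It lies in $(0,\pi)$ at those samples and cannot cross the lower half-plane in one period. So (O1) lasts at most $2\pi/(1-M)+\Delta$.

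Let $Z_1$ and $Z_2$ be the values at the last two samples. By \eqref{eq:Z}, $|Z_1-e^{-\ii\Delta}Z_2|\le\Delta$. Taking imaginary parts, with $\Imag Z_1\ge1\ge\Imag Z_2$, gives $\xi\sin\Delta\le\Delta$ at the last sample. Therefore $\xi\le2$ there.

\emph{Step 2 (Retreat and return).} During (O2), $\dot\xi\le-(1-M)$. It ends with $\rho\ge-\xi\ge R+18$. During (O3), as long as $\rho\ge20$, we have $|\Omega|\le0.1$ and $\dot\gamma\in[-1.1,-0.9]$. The readings change from $+1$ to $-1$ exactly when $\gamma$ decreases through a multiple of $2\pi$. This happens within time $8$, during which $\rho\ge R+2>20$. At the end $|\gamma|\le1.1\Delta$. Adding the three durations gives the time bound.

\emph{Step 3 (No contact).} Let $\rho_0\ge10$, so $|Z(0)|\ge9$. While $|Z|\ge4$, $\arg Z$ increases at rate at least $3/4$. So (O1) lasts at most $4\pi/3+\Delta<5$, and $|Z|\ge4$ and $\rho\ge3$ hold throughout it. In its last period $\sin\gamma$ vanishes and $|\dot\gamma|\le2$. It therefore ends with $|\xi|\ge3\cos2\Delta>2$, and Step~1 gives $\xi<-2$. Hence $\rho>2$ during (O2).
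\end{proof}

\section{The count of a pulse}

In this appendix and the next, $\rho,\delta,\gamma$ without an argument are values at the start of the pulse or cycle. As before, $x=h/\rho$ and $y=|\sin\delta|/\rho$. Increments of angles are taken along continuous representatives. Put
\[
g:=\frac{2(1-\cos h)}{h^2}\in\Big[\frac{11}{12},1\Big].
\]

\begin{lemma}\label{lem:pulse}
There is an absolute constant $c_1>0$ with the following property. Let a pulse of side $s$ start with $|\gamma|\le4h/n$ and $x+y\le c_1m$.
\begin{enumerate}
\item[(i)] The pulse lasts a time $\tau\in[h,3h]$ and ends with $|\gamma(\tau)|\le2h/n$. During it, $|\gamma(t)|\le2h$, $|\delta(t)-\delta|\le h$, and \eqref{eq:closing} holds. Its count satisfies $j/n-1=O(x+y+1/n)$.
\item[(ii)] If also $\max\{w,1/n\}\le x^2$, then for some $\nu\in[m/2,2]$,
\begin{align}
\frac jn-1&=gx-2s\nu\frac{\sin\delta}{\rho}+O(x^2),\label{eq:count}\\
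\delta(\tau)-\delta&=x(sgh-2\nu\sin\delta)+O(x^2h).\label{eq:incr}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $c_1\le1/200$, and consider times $t\le3h$ within the pulse. Since $|\dot\rho|\le2$, we have $|\rho(t)-\rho|\le6x\rho\le\rho/2$. The continuous function $\bar\Omega(t):=(|\sin\gamma(t)|+|\sin\delta(t)|)/\rho(t)$ dominates $|\Omega(t)|$, and $\bar\Omega(0)\le x+y$. As long as $\bar\Omega\le1/10$, \eqref{eq:polar} gives $|\gamma(t)|\le4h$ and $|\delta(t)-\delta|\le h$, and so
\begin{equation}\label{eq:Om}
|\Omega(t)|\le\bar\Omega(t)\le10(x+y)\le1/20 .
\end{equation}
By continuity, these bounds hold at all the times considered.

On the first leg, $s\gamma(t)$ therefore increases at a rate in $[0.9,1.1]$ and reaches a value in $[0.8h,1.2h]$. On the second leg it decreases at a rate in $[0.9,1.1]$ and reaches zero within time $4h/3$. The pulse stops at most one period $h/n$ later. This gives the bounds on $\tau$ and $\gamma$. Since $\cos\gamma(t)\ge1-2h_0^2=1-\kappa(1-M)$, we also obtain \eqref{eq:closing}.

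Put $q:=j/n-1$ and $\Theta:=\int_0^\tau\Omega\,\mathrm dt$, so that $\tau=(2+q)h$. Integrating \eqref{eq:polar} gives $\gamma(\tau)-\gamma=\Theta-shq$, and hence
\begin{equation}\label{eq:Theta}
q=\frac{s\Theta}{h}+O(1/n),\qquad \delta(\tau)-\delta=\Theta+O(wh).
\end{equation}
With \eqref{eq:Om}, this yields $q=O(x+y+1/n)$.

(ii) Now $\tau=2h(1+O(x+y))$ and $\rho(t)=\rho(1+O(x))$. By \eqref{eq:Om},
\[
\gamma(t)=s(h-|t-h|)+O(h(x+y)),\qquad \delta(t)=\delta+O(h(x+y)).
\]
Let $\nu_0\in[m,M]$ be the mean of $v_\e$ over the pulse. Using $\int_0^{2h}\sin(h-|t-h|)\,\mathrm dt=gh^2$, we find
\begin{align*}
\int_0^\tau\frac{\sin\gamma(t)}{\rho(t)}\,\mathrm dt&=sghx+O(hx(x+y)),\\
\int_0^\tau\frac{v_\e(t)\sin\delta(t)}{\rho(t)}\,\mathrm dt&=2x\big(\nu_0+O(x+y)\big)\sin\delta+O(hx(x+y)).
\end{align*}
Because $hxy=x^2|\sin\delta|$, the errors $O(hxy)$ can be absorbed in the coefficient of $\sin\delta$. Thus
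\[
\Theta=x(sgh-2\nu\sin\delta)+O(x^2h),\qquad \nu=\nu_0+O(x+y).
\]
For small $c_1$ we have $\nu\in[m/2,2]$. Substitution in \eqref{eq:Theta} proves \eqref{eq:count} and \eqref{eq:incr}.
\end{proof}

\section{Progress in one cycle}

The comparison of counts in (C2) can be wrong when $\sin\delta$ is very small. The next lemma shows that this does no harm. In particular, an evader cannot hold the head-on configuration $\delta=\pi$, because $N$ pulses to either side carry $\delta$ out of the ambiguous zone.

\begin{lemma}\label{lem:cycle}
There are absolute constants $C_0\ge1$ and $c_2\in(0,1]$ with the following property. Let $N=\lceil32C_0/m\rceil$, and let a cycle start with
\[
|\gamma|\le4h/n,\qquad x+y\le c_2/N^2,\qquad \max\{w,1/n\}\le x^2 .
\]
Then both parts of Lemma~\ref{lem:pulse} apply to each of its pulses, and \eqref{eq:map} holds.
\end{lemma}

\begin{proof}
\emph{Step 1 (Variation within the cycle).} Note that $Nx\le c_2m/32$. Index the starting values of the pulses by $k=1,\dots,N+2$. Put $U_k:=h+|\sin\delta_k|$ and $U:=U_1$. A pulse to which Lemma~\ref{lem:pulse} applies reduces the range by an amount in $[0,6h]$ and changes $\delta$ by $O(x_kU_k)$. For small $c_2$, induction on $k$ gives
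\begin{equation}\label{eq:within}
x\le x_k=x(1+O(kx))\le2x,\qquad U_k\le(1+O(x))^kU\le2U,\qquad \delta_k=\delta+O(kxU).
\end{equation}
The induction continues because $x_k+y_k=U_k/\rho_k\le4(x+y)\le c_1m$ and $x_k\ge x$. The total loss of range is at most $6(N+2)h\le8Nx\rho$, which is the first part of \eqref{eq:map}.

\emph{Step 2 (The sign test).} Apply \eqref{eq:count} to the first two pulses, and use \eqref{eq:within} with $k=2$:
\[
\frac{j_+-j_-}{n}=-2(\nu_1+\nu_2)\frac{\sin\delta}{\rho}+O(xy+x^2).
\]
Here $2(\nu_1+\nu_2)\ge2m$, and the term $O(xy)$ is at most $my$ for small $c_2$. Since $x^2\rho=xh$, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:test}
|\sin\delta|>C_0xh/m\quad\Longrightarrow\quad s=-\sgn(\sin\delta).
\end{equation}
Only two pulses were used, so $C_0$ does not depend on $N$. This is the constant in the statement.

\emph{Step 3 (The total increment).} Sum \eqref{eq:incr} over the cycle. The sides of the first two pulses cancel, so \eqref{eq:within} gives
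\[
\delta^+-\delta=Nx\big(sgh-\bar\nu\sin\delta+O(NxU)\big),\qquad \bar\nu:=\frac2N\sum_{k=1}^{N+2}\nu_k\in[m,5].
\]
For small $c_2$, the error $O(NxU)$ is at most $m(h+|\sin\delta|)/8$. Therefore
\begin{equation}\label{eq:total}
\delta^+-\delta=Nx(sah-\nu\sin\delta)\qquad\text{with }a\in[3/4,5/4],\quad\nu\in[m/2,6].
\end{equation}

\emph{Step 4 (Cases).} Both \eqref{eq:test} and \eqref{eq:total} are symmetric under a change of sign of $\delta$ and $s$, so assume $\delta=d\in[0,\pi]$. If $s=-1$, then \eqref{eq:total} and $6Nx\le1$ give
\[
-\tfrac54Nxh\le\delta^+\le d-\tfrac12Nx(h+m\sin d),
\]
which proves \eqref{eq:map}.

If $s=+1$, then $\sin d\le Nxh/32$ by \eqref{eq:test}. Hence $\min\{d,\pi-d\}\le Nxh/20$ and $\nu\sin d\le h/20$, and so
\[
0.7\,Nxh\le\delta^+-d\le1.25\,Nxh .
\]
For $d\le\pi/2$ this gives $d^+\le2Nxh$. For $d>\pi/2$ it gives $\delta^+\in(\pi,2\pi)$, and then
\[
d^+=2\pi-\delta^+\le d+2(\pi-d)-0.7\,Nxh\le d-0.6\,Nxh\le d-\tfrac12Nx(h+m\sin d).\qedhere
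\]
\end{proof}

\end{document}
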